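# The Price of Propriety: A Sharp Limit on Scoring Rules for Sequential Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of optimal search is a proper scoring rule, and for Pandora's Regret it has a closed form. Richer search problems can usually be solved only approximately. We determine how good the approximation must be for evaluation to remain proper, tractable and aligned with search cost. With $K$ classes and polynomially bounded costs, the threshold is a relative error of $1/K$. Any planner with error $K^{-1-\delta}$ yields a tractable, strictly proper score that tracks optimal cost within a factor $1+o(1)$. At error $K^{-1+\delta}$, no such score need exist. Under the decisional Diffie–Hellman assumption, we construct one search problem and two perfectly calibrated models such that every tractable proper score rates the costlier model at least as highly, up to a negligible term. When the planner is a 2-approximation, the cost ratio reaches $2^{K^{1-\delta}}$. Assuming only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, no efficient general procedure turns a planner into an aligned proper score.

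## 1 Introduction

Suppose a hospital owns a planning routine that turns any diagnostic forecast into a testing plan costing at most one percent more than the best plan. The hospital must now choose between two forecasting models. It could score each model by what the routine spends, but this rewards forecasts that are distorted to compensate for the routine's errors. A proper scoring rule removes that incentive. Since the routine is so nearly optimal, one expects some proper rule to track its costs closely.

Flores et al. (2026) obtain such a rule, Pandora's Regret, for definitive tests whose costs do not depend on earlier tests. They argue that evaluation metrics should in general be derived from downstream decisions. They leave open how far this program reaches, and in particular whether propriety and tractability survive multi-hypothesis tests and path-dependent costs.

We answer this question in terms of the accuracy of the available planner.

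**(1) We construct a search problem on which all tractable proper scores fail at once** (Theorem 3.1). The problem has a polynomial-time planner that is nearly optimal on every forecast. Two calibrated models differ enormously in search cost, as the planner readily shows. Yet no tractable proper score favors the cheaper one by a non-negligible amount, even if it was designed with full knowledge of the problem and both models.

**(2) We prove a positive result that meets this bound at accuracy $1/K$** (Theorem 3.2 and Corollary 3.3). A sufficiently accurate planner for any search problem can be converted into a tractable score that is exactly and strictly proper.

**(3) We rule out a general recipe under a worst-case assumption** (Theorem 3.4). Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient procedure derives an aligned proper score from the code of a search problem and its planner.

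### 1.1 Related Work

**Proper scores and the comparison of forecasters.** Exactly optimal decisions induce proper scores, and proper scores correspond to concave entropies (Savage, 1971; Gneiting and Raftery, 2007). One calibrated forecaster is at least as good as another under every proper score exactly when it is at least as good in every decision problem (Blackwell, 1953; DeGroot and Fienberg, 1983). We show that this equivalence fails when scores must be efficiently computable, even for decision problems that can be solved almost exactly. Hardness results for multiclass calibration (Gopalan et al., 2024) concern a different obstacle, since our models are calibrated by construction.

**Approximation and incentives.** The closest earlier results are in mechanism design. Dughmi and Roughgarden (2014) use random perturbations to make any FPTAS for a packing problem truthful in expectation, and Theorem 3.2 is a quantitative relative of their result. Chawla et al. (2012), Pass and Seth (2014) and Gergatsouli et al. (2019) rule out black-box transformations. We borrow their strategy of combining incentive inequalities with indistinguishability. Papadimitriou et al. (2008) and Dobzinski and Vondrák (2012a) prove polynomial gaps without the black-box restriction, using submodular valuations. Our objective is linear in $K$ explicitly given numbers, and the gap is nearly exponential. Our main conclusion is also of a different kind, because it constrains every tractable proper score, including those with no approximation guarantee.

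**Techniques.** Hiding a witness behind an error-correcting code follows Dobzinski and Vondrák (2012b). Our pair of linked keys adapts oblivious transfer (Bellare and Micali, 1989; Naor and Pinkas, 2001), with one hidden exceptional index as in Peikert and Waters (2008). Gaussian smoothing is standard (Nesterov and Spokoiny, 2017), and errors of order one over the dimension also arise in approximately convex optimization (Belloni et al., 2015). The new ingredient is a search problem built from lines and planes, in which averaging a forecast erases one secret and reveals another.

## 2 The Approximate Search Problem

### 2.1 Search and Planning

A *search problem* on $K$ classes has a finite set of policies, each described by $\mathrm{poly}(K)$ bits. Policy $a$ has expected cost $\ell_i(a)\in[1,R]$ when the true class is $i$. These costs are rational and computable in polynomial time. The optimal cost at a forecast $p\in\Delta^{K-1}$ is
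$$H(p)=\min_a\langle p,\ell(a)\rangle .$$
The same formula defines $H$ on $\mathbb R_{\ge0}^K$. An *$\alpha$-planner* is a deterministic polynomial-time algorithm that, for every rational $p$, returns a policy with $\langle p,\ell(a)\rangle\le\alpha H(p)$.

Our lower bounds use *panel search*. The searcher buys a panel $B\subseteq[K]$ at price $c(B)\ge1$. The panel identifies the true class if it lies in $B$. Otherwise a complete workup costs a further $L$:
$$\ell_i(B)=c(B)+L\,\mathbf 1(i\notin B).$$

**Proposition 2.1 (Panels as path-dependent costs).** Every panel search on $K$ classes embeds in a search on $3K$ classes that tests one class at a time until the true class is found, with nonnegative test costs depending on the earlier tests. Optimal costs agree on forecasts supported on the original classes, and $\alpha$-planners carry over.

The proof is in Appendix A. Our lower bounds therefore apply to the search model of Flores et al. once costs may depend on the path.

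### 2.2 Evaluating Calibrated Models

A *score* is a loss $S(p,i)\in[0,\infty]$. Write $S(p;\pi)=\sum_i\pi_iS(p,i)$, with $0\cdot\infty=0$. We assume that the *entropy* $G(p)=S(p;p)$ is finite.

A *calibrated model* is a distribution $\mu$ over forecasts, with the label drawn from the forecast. Its average score is $\mathbb E_\mu G$ and its optimal search cost is $\mathbb E_\mu H$. Two such models with the same mean forecast can serve the same population: draw the label, then draw each forecast given the label.

### 2.3 Desiderata

1. **Propriety.** $S$ is *$\rho$-proper* if $S(\pi;\pi)\le\rho\,S(p;\pi)$ for all $p,\pi$. It is *proper* if this holds with $\rho=1$, and *strictly proper* if equality then forces $p=\pi$.

2. **Alignment.** $S$ is *$\beta$-aligned* if $H\le G\le\beta H$. Among calibrated models, the one with the best average score then costs at most $\beta$ times as much as the cheapest.

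3. **Tractability.** For rational $p$ with $p_i>0$, the value $S(p,i)$ can be estimated within a factor $1+\zeta$, with probability at least $2/3$, in time polynomial in the input length and $1/\zeta$. Our lower bounds also allow nonuniform circuits.

Any two of these are easy to obtain. Log loss is proper and tractable. The cost of an optimal policy is proper and $1$-aligned. The cost of the planner's policy is tractable and $\alpha$-aligned, and it is $\alpha$-proper.

## 3 The Price of Propriety

### 3.1 Two Models That No Tractable Proper Score Can Order Correctly

We use the decisional Diffie–Hellman assumption in the following standard form.

**Assumption (DDH).** For each large $n$ there are primes $P,Q<2^n$ and an element $g\in\mathbb Z_P^*$ of order $Q$ with the following property. For independent uniform $a,r,z\in\mathbb Z_Q$, polynomial-size circuits distinguish $(g^a,g^r,g^{ar})$ from $(g^a,g^r,g^z)$ with advantage only $n^{-\omega(1)}$.

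**Theorem 3.1 (Universal misranking).** Assume DDH. Fix $\delta\in(0,1)$ and a polynomial-time computable rational $\alpha=\alpha(K)\in(1,2]$. For infinitely many $K$ there are an integer $T\in[K^{1-\delta},K]$ depending only on $K$ and $\delta$, an explicit panel search with $R=(K+1)\alpha^T$, and calibrated models $\mu_{\rm bad},\mu_{\rm good}$ whose common mean is the uniform forecast $\bar p$, such that:

1. The search has an $\alpha$-planner.
2. $H=\alpha^T$ on every forecast of $\mu_{\rm bad}$, and $H=1$ on every forecast of $\mu_{\rm good}$.
3. Every tractable proper score satisfies
$$\mathbb E_{\mu_{\rm bad}}G\;\le\;\mathbb E_{\mu_{\rm good}}G+K^{-\omega(1)}\,G(\bar p).$$
4. Every tractable, $\rho$-proper, $\beta$-aligned score satisfies $\beta\ge(1-o(1))(\alpha/\rho)^T$.

Here $G(\bar p)$ is the average score of the uninformative model, so part 3 does not depend on the units of the score. Some hardness assumption is necessary, since $\mathrm{NP}\subseteq\mathrm{P/poly}$ would give small circuits for exactly optimal policies.

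The proof is in Appendices B and C. It joins the two models by $2T$ steps of alternating type. The first type changes the distribution of forecasts in a way that no efficient computation detects. The second merges forecasts into their average, which cannot improve a proper score. A tractable proper score therefore never improves noticeably along the chain. The search cost, however, falls by a factor $\alpha$ over each pair of steps, because one such factor fits within the planner's error.

### 3.2 A Sharp Threshold

**Theorem 3.2 (Accurate planners give proper scores).** Let $\eta\in(0,1]$ and $\varepsilon\in(0,1/4]$, with $1/\eta$ and $1/\varepsilon$ at most polynomial in $K$. Every search problem with a $(1+\eta)$-planner has a tractable, strictly proper, $\beta$-aligned score with
$$\ln\beta\;\le\;3\varepsilon+\frac{61\,\eta K}{\varepsilon^2}\,\ln(2K)\,\ln\frac{2KR^2}{\varepsilon}.$$

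The proof is in Appendix D. We blend the planner's cost with the geometric mean of the forecast, smooth with lognormal noise, and differentiate. The geometric mean supplies curvature of order $1/K$ in logarithmic units, and this curvature absorbs the planner's errors.

**Corollary 3.3 (Threshold at $1/K$).** Fix $\delta\in(0,1)$ and consider search problems with $R\le\mathrm{poly}(K)$.

1. Every problem with a $(1+K^{-1-\delta})$-planner has a tractable, strictly proper, $(1+o(1))$-aligned score.
2. Under DDH, for every $b>0$, some problem has a $(1+K^{-1+\delta})$-planner but no tractable, proper, $K^b$-aligned score.

*Proof.* For part 1, take $\varepsilon=K^{-\delta/3}$ in Theorem 3.2. For part 2, apply Theorem 3.1 with $\delta/2$ and $\alpha=1+\lceil2(b+1)\ln K\rceil/T$. For large $K$ we have $\alpha\le1+K^{-1+\delta}$ and $K^{b+1}\le\alpha^T\le eK^{2b+2}$. ∎

### 3.3 No General Recipe

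Theorem 3.1 concerns a fixed problem for which no suitable score exists. A weaker assumption already excludes a general method for finding one.

**Theorem 3.4.** Fix $\delta$ and $\alpha$ as in Theorem 3.1. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no family of polynomial-size circuits can take the code of a panel search and of an $\alpha$-planner for it, and evaluate, in the sense of Section 2.3, a proper score that is $\frac12\alpha^{K^{1-\delta}}$-aligned with that search.

The proof is in Appendix E.

## 4 Consequences for Model Selection

**A better metric does not help.** Flores et al. observe that log loss can disagree with search cost, and they remedy this with a score tailored to the search. In Theorem 3.1 the problem and the models are fixed before the score is chosen, so tailoring is no remedy.

**The wrong model can win by a wide margin.** Let $\mu'$ follow $\mu_{\rm bad}$ with probability $1/K$ and otherwise announce the true class. It is calibrated, has mean $\bar p$, and costs at least $\alpha^T/K$. For every tractable proper score that gives zero loss to a certain and correct forecast,
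$$\mathbb E_{\mu'}G\le\tfrac1K\,\mathbb E_{\mu_{\rm good}}G+K^{-\omega(1)}G(\bar p).$$
Take $\alpha=2$. Up to the negligible term, every such score rates $\mu'$ at least $K$ times better than $\mu_{\rm good}$, although $\mu'$ costs at least $2^{K^{1-\delta}}/K$ times as much.

**Partial propriety is also expensive.** The planner's own cost achieves $\rho=\beta=\alpha$. By part 4, improving $\rho$ merely to $\sqrt\alpha$ forces $\beta\ge(1-o(1))\alpha^{T/2}$.

## 5 Conclusion, Limitations, and Future Work

Being able to act almost optimally on every forecast does not guarantee a tractable proper score for those actions. For polynomially bounded costs, the guarantee holds when the planner's error is polynomially smaller than $1/K$. Under DDH it fails when the error is polynomially larger.

**Limitations.** The lower bounds are conditional and asymptotic, and the hard price function is engineered. They do not affect Pandora's Regret, whose search problem is solved exactly. The score of Theorem 3.2 is evaluated by sampling. Its guarantee also depends on $\log R$, so we do not determine the threshold for exponentially large costs.

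**Future Directions.** It remains open whether one-way functions suffice for Theorem 3.1, and whether a similar gap occurs in a classical problem such as search with precedence constraints.

## A Panels as Path-Dependent Costs

*Proof of Proposition 2.1.* For each original class $i$, add classes $i^+$ and $i^-$. Tests are free apart from three charges, which add if they fall on the same test.

- The first test costs $1$.
- The first test of an original class costs $c(B)-1$. If all new classes have been tested by then, $B=\{i: i^+\text{ was tested before }i^-\}$. Otherwise $B=[K]$.
- The first test of an original class outside $B$ costs $L$.

An order that determines $B$ costs at least $\ell_i(B)$ on each original class $i$, and at least $1$ on each new class. For any $B$, these bounds are attained by testing the new classes in an order that specifies $B$, then testing $B$, then the rest. At a forecast with original part $p$ and new part $p'$, the optimal cost is therefore $H(p)+\|p'\|_1$. Running the panel planner on $p$ achieves this within a factor $\alpha$. ∎

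Scores on the larger problem restrict to scores on the original classes, and the restriction preserves all three desiderata.

## B A Panel Search Built from Lines and Planes

Fix $n$. Let $q$ be the least prime with $q\ge7n$, so that $q\le14n$, and let $k=n+1$. For $w\in\{0,1\}^n$ define the Reed–Solomon codeword
$$\mathrm{Enc}(w)=\Big(\sum_{l=1}^n w_l\,j^{\,l-1}\Big)_{j\in\mathbb F_q}.$$
Any $n$ coordinates determine $w$ by interpolation. The Berlekamp–Welch algorithm recovers $w$ in polynomial time from any word with at most $(q-n)/2$ errors, and $(q-n)/2\ge2k-1$.

### B.1 Cells, blocks and discounts

A *cell* is a set of $q^3$ classes identified with $\mathbb F_q^3$. We use the words line and plane only for the following sets:

- a *line with label $x$* is $\{(z,\,xz+e,\,yz+f):z\in\mathbb F_q\}$, for some $e,y,f\in\mathbb F_q$;
- a *plane with label $m$* is $\{(z_1,z_2,z_3):z_3=mz_2+bz_1+d\}$, for some $b,d\in\mathbb F_q$.

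Two planes with different labels intersect in a line, because subtracting their equations expresses $z_2$ as an affine function of $z_1$.

A *block* consists of $q$ cells indexed by $\mathbb F_q$, together with two efficiently computable predicates $\psi,\varphi$ on $\{0,1\}^n$. A subset of the block is *discounted* if it has one of two forms.

- A **plane pattern** is a plane in every cell, with labels equal to $\mathrm{Enc}(w)$ for some $w$ satisfying $\varphi$.
- A **line pattern** is a line in $k$ of the cells and the whole cell in the others, where *no* $w$ satisfying $\psi$ has a codeword matching all $k$ labels.

Interpolation recognizes both forms in polynomial time. Given nonnegative rational weights on the classes, $\mathrm{miss}(U)$ denotes the weight outside $U$, within the cell, block or union of blocks under discussion.

**Lemma B.1 (Optimizing one block).** A polynomial-time algorithm returns a discounted set. This set has minimum miss among discounted sets unless both $\psi$ and $\varphi$ are satisfiable.

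*Proof.* The algorithm returns the best of the following candidates.

*Line candidates.* In each cell $j$ fix a line $\lambda_j$ of minimum miss $D_j$. Sort the cells by increasing $D_j$. Let $U^*$ use $\lambda_j$ in the first $k$ cells and the whole cell elsewhere, and put $D=\mathrm{miss}(U^*)$. For each cell $j$ and each line $\lambda$ in it, let $U(j,\lambda)$ use $\lambda$ in cell $j$, use $\lambda_i$ in the first $k-1$ cells other than $j$, and use the whole cell elsewhere. Keep those $U(j,\lambda)$ that are line patterns.

These include a line pattern of minimum miss. This is clear if $U^*$ is a line pattern, since $U^*$ is one of the sets $U(j,\lambda)$. Otherwise the labels of $U^*$ match $\mathrm{Enc}(w)$ for some $w$ satisfying $\psi$. If the label of $\lambda$ differs from $\mathrm{Enc}(w)_j$, then $U(j,\lambda)$ agrees with $\mathrm{Enc}(w)$ in $n$ cells and disagrees in one. It therefore matches no codeword and is a line pattern. Every line pattern $U$ uses some such pair $(j,\lambda)$, and then $\mathrm{miss}(U(j,\lambda))\le\mathrm{miss}(U)$.

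*Plane candidate.* In each cell fix a plane $\Pi_j$ of minimum miss, and decode the word formed by their labels. If this yields a string $w$ satisfying $\varphi$, add the pattern that takes the best plane with label $\mathrm{Enc}(w)_j$ in each cell $j$.

If $\varphi$ is unsatisfiable, there are no plane patterns and we are done. If $\psi$ is unsatisfiable, then $U^*$ is discounted, so only plane patterns with miss less than $D$ matter. Take one. In any cell $j$ where its plane $\Pi$ has a different label from $\Pi_j$, the set $\Pi\cap\Pi_j$ is a line, so
$$D_j\le\mathrm{miss}(\Pi)+\mathrm{miss}(\Pi_j)\le2\,\mathrm{miss}(\Pi).$$
Any $2k$ of the numbers $D_j$ sum to at least $2D$. Hence there are fewer than $2k$ such cells. Decoding recovers the pattern's string $w$, and the plane candidate is at least as good as the pattern. ∎

Now take $T$ disjoint blocks with predicates $I=(\psi_t,\varphi_t)_{t=1}^T$. Call $I$ *admissible* if at most one block has both predicates satisfiable. For a subset $B$ of the union of the blocks, define
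$$c_I(B)=\alpha^{\,T-\#\{t\,:\,B\text{ meets block }t\text{ in a discounted set}\}}.$$

**Lemma B.2 (Planning).** For admissible $I$, nonnegative weights and $L\ge0$, the objective $c_I(B)+L\,\mathrm{miss}(B)$ can be minimized within a factor $\alpha$ in polynomial time.

*Proof.* Let $U_t$ be the output of Lemma B.1 in block $t$. For $s=0,\dots,T$, form the panel that uses $U_t$ in the $s$ blocks with smallest $\mathrm{miss}(U_t)$ and the whole block elsewhere. Return the best of these panels.

Let $B^*$ be optimal. Let $J$ be its set of discounted blocks, excluding the block, if any, in which both predicates are satisfiable. The panel with $s=|J|$ has price at most $\alpha\,c_I(B^*)$ and miss at most $\sum_{t\in J}\mathrm{miss}(U_t)\le\mathrm{miss}(B^*)$. ∎

### B.2 Averaging exchanges one secret for another

Let $K$ be the total number of classes. The *line state for $w$* is the following random weighting of a block. Independently in each cell $j$, choose a uniformly random line with label $\mathrm{Enc}(w)_j$, and spread mass $q^3/K$ evenly over it. The *plane state for $w$* is defined in the same way using planes.

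In both states every positive weight is at least $1/K$. Translations of a cell preserve labels, so every class has expected weight $1/K$.

**Lemma B.3.** Let $w,w'\in\{0,1\}^n$.

1. The line state $X$ for $w$ and the plane state $X'$ for $w'$ can be coupled so that $\mathbb E[X\mid X']=X'$.
2. If $w$ satisfies $\psi$ and $\varphi$ is unsatisfiable, then no discounted set contains the support of $X$.
3. If $w'$ satisfies $\varphi$, then the support of $X'$ is discounted.

*Proof.* In cell $j$ put $x=\mathrm{Enc}(w)_j$ and $m=\mathrm{Enc}(w')_j$. Draw $b,d,e$ independently and uniformly. Take the plane with parameters $(m,b,d)$, and the line with label $x$ and parameters
$$(e,y,f)=(e,\;mx+b,\;me+d).$$
The map $(b,d,e)\mapsto(e,y,f)$ is a bijection, so the line is uniform among lines with label $x$. For fixed $(b,d)$, the $q$ lines obtained by varying $e$ partition the plane. Doing this independently in every cell proves part 1.

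In part 2 there are no plane patterns. A line pattern containing the support would have to use the state's own lines, whose labels match $\mathrm{Enc}(w)$, and this is forbidden. Part 3 is the definition of a plane pattern. ∎

## C Proof of Theorem 3.1

To obtain a single fixed problem, we let the panel itself name the predicates, in a format whose admissibility can be checked.

### C.1 The problem

Let $T=n^{\lceil5/\delta\rceil}$. A *descriptor* is a list of $n$-bit integers
$$I=\big(P,Q,g,h,u,v,(X_t,Y_t)_{t=1}^T\big),$$
with total length $M=(2T+6)n$ bits. It is *valid* if $P$ and $Q$ are prime, $Q>T$, $g$ has order $Q$ modulo $P$, and $h^Q\equiv1\pmod P$. Validity can be checked in polynomial time. Reading $w$ as an integer and working modulo $P$, define
$$\psi_t(w):\ (X_t,Y_t)=(g^w,h^w),\qquad\quad\varphi_t(w):\ (X_t\,g^w,\;Y_t\,h^wg^t)=(u,v).$$
If both predicates are satisfiable, then
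$$(u,v)=(g^r,\,h^rg^t)\quad\text{for some }r.\tag{1}$$
For a valid descriptor, $u$ determines $r$ modulo $Q$ and hence determines $h^r$. Then $v$ determines $t$ modulo $Q$. Every valid descriptor is therefore admissible.

The classes consist of $T$ blocks and a *header* of $M+1$ pairs $\{(i,0),(i,1)\}$, for $0\le i\le M$. Thus
$$K=Tq^4+2(M+1)=O(Tn^4).$$
Since $K^\delta\ge T^\delta\ge n^5$, we have $T\ge K^{1-\delta}$ for large $n$.

A panel *spells* $z\in\{0,1\}^{M+1}$ if its header classes are exactly the classes $(i,z_i)$. The string $z$ names the descriptor $I(z)=(z_1\oplus z_0,\dots,z_M\oplus z_0)$. Set $L=K\alpha^T$ and
$$c(B)=\begin{cases}1&\text{if $B$ omits both classes of some header pair,}\\ c_{I(z)}(B\cap\text{blocks})&\text{if $B$ spells $z$ and $I(z)$ is valid,}\\ \alpha^T&\text{otherwise.}\end{cases}$$
All costs lie in $[1,(K+1)\alpha^T]$ and are computable in polynomial time.

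### C.2 The planner

Given $p$, let $z^*$ select a heavier class from each header pair. The planner returns the best of:

- the full panel $[K]$;
- the complement of the lightest header pair;
- for each $z$ within Hamming distance one of $z^*$ with $I(z)$ valid, the panel that spells $z$ and follows Lemma B.2 on the blocks.

Consider an optimal panel. In the first case of the price, the second candidate is at least as good. In the third case, the full panel is at least as good. Otherwise the optimal panel spells some $z$ with $I(z)$ valid.

If $z$ differs from $z^*$ in two or more places, the panel misses at least half the mass of each of two pairs. This is at least the mass of the lightest pair, so the second candidate is again at least as good. If not, $z$ is on the planner's list, and Lemma B.2 loses at most a factor $\alpha$. This proves part 1.

### C.3 The models

Fix $(P,Q,g)$ from the DDH assumption. The assumption forces $Q>T$ for large $n$, since otherwise discrete logarithms could be found by enumeration. For $0\le j\le T$ and $s\in\mathbb Z_Q$, define a model $\mu(j,s)$ as follows.

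1. Draw $a,r\in\mathbb Z_Q$ uniformly and set $(h,u,v)=(g^a,g^r,g^{ar+s})$.
2. Draw independent uniform $w_1,\dots,w_T\in\{0,\dots,Q-1\}$.
3. For $t>j$, set $(X_t,Y_t)=(g^{w_t},h^{w_t})$ and put block $t$ in the line state for $w_t$.
4. For $t\le j$, set $(X_t,Y_t)=(ug^{-w_t},\,vh^{-w_t}g^{-t})$ and put block $t$ in the plane state for $w_t$.
5. Draw a uniform bit $z_0$ and extend it to the string $z$ naming this descriptor. Give each class $(i,z_i)$ mass $2/K$.

The descriptor is valid. The string $w_t$ satisfies $\psi_t$ for $t>j$ and satisfies $\varphi_t$ for $t\le j$. Each $z_i$ is a uniform bit, so the mean forecast is $\bar p$. Define
$$\mu_{\rm bad}=\mu(0,0),\qquad\mu_{\rm good}=\mu(T,T).$$

Under $\mu_{\rm good}$, the support of the forecast is a panel of price $1$, by Lemma B.3(3). Hence $H=1$.

Under $\mu_{\rm bad}$, every $\psi_t$ is satisfiable. Since $s=0$, equation (1) fails for every $t\in\{1,\dots,T\}$, so no $\varphi_t$ is satisfiable. A panel containing the support omits no header pair and can spell only the sampled $z$. By Lemma B.3(2), its price is $\alpha^T$. Any other panel pays at least $L/K=\alpha^T$ in expectation for the workup. Hence $H=\alpha^T$, which proves part 2.

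### C.4 The chain

**Lemma C.1.** Let $\Phi:\Delta^{K-1}\to[0,1]$ be estimable to any inverse-polynomial additive accuracy by polynomial-size circuits. Suppose that $\mathbb E\,\Phi(p)\le\Phi(\mathbb Ep)+\xi$ for every finitely supported random forecast $p$. Then
$$\mathbb E_{\mu_{\rm bad}}\Phi\le\mathbb E_{\mu_{\rm good}}\Phi+T\xi+K^{-\omega(1)}.$$

*Proof.* We first show that, uniformly in $j$,
$$\mathbb E_{\mu(j-1,\,j-1)}\Phi\le\mathbb E_{\mu(j-1,\,j)}\Phi+K^{-\omega(1)}.\tag{2}$$
Under DDH, the triple $(h,u,v)$ is indistinguishable from a uniform triple for every $s$, because multiplying the last coordinate by $g^s$ preserves uniformity. Steps 2–5 use the triple but not $a$, $r$ or $s$. They run in polynomial time, up to exponentially small sampling error. The two models in (2) are therefore indistinguishable. The bound is uniform because the worst $j$ can be built into the circuit.

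For any fixed $b$, we can estimate $\Phi(p)$, amplify by taking medians, and accept with the estimated probability. This gives a polynomial-size circuit whose acceptance probability is within $K^{-b}$ of $\Phi(p)$. Since $b$ is arbitrary, (2) follows.

Next we show that
$$\mathbb E_{\mu(j-1,\,j)}\Phi\le\mathbb E_{\mu(j,\,j)}\Phi+\xi.\tag{3}$$
Couple the two models by sharing $a$, $r$, $z_0$ and all choices in blocks other than $j$. If the first uses $w_j$, let the second use $w_j'=r-w_j\bmod Q$, which is also uniform and independent of the shared choices. Since $v=h^rg^j$,
$$\big(ug^{-w'_j},\;vh^{-w'_j}g^{-j}\big)=\big(g^{w_j},h^{w_j}\big).$$
The descriptors, and hence the headers, coincide. The forecasts differ only in block $j$, which we couple by Lemma B.3(1). Conditionally on the shared choices, on $w_j$ and on the plane state, the first forecast has mean equal to the second. The hypothesis on $\Phi$ gives (3).

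Summing (2) and (3) over $j=1,\dots,T$ completes the proof. ∎

A $\rho$-proper score satisfies
$$G(\mathbb Ep)=\mathbb E\,S(\mathbb Ep\,;p)\ge\rho^{-1}\,\mathbb E\,G(p).\tag{4}$$
If the score is tractable, then $G$ can be estimated to inverse-polynomial relative accuracy, being a sum of nonnegative terms that can each be so estimated.

*Proof of part 3.* Propriety and nonnegativity give $G(p)\le S(\bar p;p)\le K\,G(\bar p)$. If $G(\bar p)=0$, then $G\equiv0$ and there is nothing to prove. Otherwise apply Lemma C.1 to $\Phi=G/(K\,G(\bar p))$, with $\xi=0$ by (4). ∎

*Proof of part 4.* We may restrict attention to those $K$ for which $\beta\le\alpha^T$. Then $1\le G\le R^2$, and $\ln R=O(K)$. Put $\Phi=\ln G/(2\ln R)$. By (4) and Jensen's inequality, Lemma C.1 applies with $\xi=\ln\rho/(2\ln R)$. Using part 2 and alignment,
$$T\ln\alpha\le\mathbb E_{\mu_{\rm bad}}\ln G\le\mathbb E_{\mu_{\rm good}}\ln G+T\ln\rho+o(1)\le\ln\beta+T\ln\rho+o(1).\qquad∎$$

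## D Proof of Theorem 3.2

Set
$$\tau=\sqrt{2\ln(2K)},\quad\sigma=\frac\varepsilon\tau,\quad\gamma=\frac{30K\eta}{\sigma^2},\quad\kappa=\frac{\varepsilon}{KR},\quad\Lambda=\ln\frac{2KR^2}{\varepsilon}.$$
It suffices to achieve $\ln\beta\le3\varepsilon+3\eta+\gamma\Lambda$. If $\gamma\ge1$, take $S(p,i)=R+\|p-e_i\|_2^2$, which is strictly proper and has $\beta\le R+1\le e^\Lambda$. Assume from now on that $\gamma<1$.

**Smoothing.** For $x\in(0,\infty)^K$, let $x'$ be $x/x_1$ with each coordinate rounded down to $1+\lceil\log_2(1/\eta)\rceil$ significant binary digits. Then $x'\le x/x_1\le(1+\eta)x'$. Let $a$ be the planner's output on $x'/\|x'\|_1$, and put $V(x)=\langle x,\ell(a)\rangle$. The function $V$ is measurable and homogeneous of degree one, and
$$H\le V\le(1+\eta)^2H\le(1+3\eta)H.$$
With $\Gamma(x)=(\prod_ix_i)^{1/K}$, define
$$f=V^{1-\gamma}\Gamma^\gamma,\qquad f_0=H^{1-\gamma}\Gamma^\gamma,$$
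so that $0\le f-f_0\le3\eta f_0$. Let $Z$ be a standard Gaussian vector, let $W_i=e^{\sigma Z_i}$, and write $\circ$ for the coordinatewise product. Define
$$F(x)=\mathbb E f(x\circ W),\qquad F_0(x)=\mathbb E f_0(x\circ W).$$

Let $Z^*=\max_i|Z_i|$. Then $\mathbb Ee^{\tau Z^*}\le2Ke^{\tau^2/2}=e^{\tau^2}$. Since $4\sigma\le\tau$, it follows that $\|e^{\sigma Z^*}\|_{L^4}\le e^\varepsilon$, and Jensen's inequality gives $\mathbb Ee^{-\sigma Z^*}\ge e^{-\varepsilon}$. As $f_0$ is monotone and homogeneous,
$$F_0(x)\ge e^{-\varepsilon}f_0(x),\qquad\|f_0(x\circ W)\|_{L^4}\le e^\varepsilon f_0(x).\tag{5}$$

**The planner's error.** In logarithmic coordinates, $F$ and $F_0$ are Gaussian convolutions of functions of at most exponential growth, so both are smooth. For $\phi\in\{f,f_0,f-f_0\}$ and $\tilde\phi(x)=\mathbb E\phi(x\circ W)$, differentiating the Gaussian kernel gives
$$x_i\,\partial_i\tilde\phi(x)=\sigma^{-1}\,\mathbb E[\phi(x\circ W)Z_i],\tag{6}$$
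$$D^2\tilde\phi(x)[x\circ v,x\circ v]=\mathbb E\Big[\phi(x\circ W)\Big(\frac{\langle v,Z\rangle^2-\|v\|_2^2}{\sigma^2}-\frac{\sum_iv_i^2Z_i}{\sigma}\Big)\Big].$$
The inner factor has $L^2$ norm at most $(\sqrt2/\sigma^2+1/\sigma)\|v\|_2^2\le3\|v\|_2^2/\sigma^2$. Taking $\phi=f-f_0$ and using Cauchy–Schwarz, (5) and the definition of $\gamma$, we obtain
$$|x_i\partial_i(F-F_0)(x)|\le0.1\,e^\varepsilon\frac{\gamma f_0(x)}K,\qquad\big|D^2(F-F_0)(x)[x\circ v,x\circ v]\big|\le0.3\,e^\varepsilon\frac{\gamma f_0(x)}K\|v\|_2^2.\tag{7}$$

**Curvature.** Let $\sum_iv_i=0$. Let $\ell$ be an optimal cost vector at $x$, and put $\theta=\langle x\circ v,\ell\rangle/\langle x,\ell\rangle$. For small $|t|$ we have $H(x\circ(\mathbf 1+tv))\le(1+t\theta)H(x)$. The weighted AM–GM inequality then gives
$$f_0(x\circ(\mathbf 1+tv))\le f_0(x)\big[(1-\gamma)(1+t\theta)+\gamma\,\Gamma(\mathbf 1+tv)\big].$$
Adding the same inequality for $-t$ removes $\theta$:
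$$f_0(x\circ(\mathbf 1+tv))+f_0(x\circ(\mathbf 1-tv))-2f_0(x)\le\gamma f_0(x)\big[\Gamma(\mathbf 1+tv)+\Gamma(\mathbf 1-tv)-2\big].$$
The last bracket equals $-t^2\|v\|_2^2/K+O(t^3)$ and does not depend on $x$. Replace $x$ by $x\circ W$, take expectations, divide by $t^2$ and let $t\to0$. This gives $D^2F_0(x)[x\circ v,x\circ v]\le-\gamma F_0(x)\|v\|_2^2/K$. By (5) and (7),
$$D^2F(x)[x\circ v,x\circ v]\le-\big(e^{-\varepsilon}-0.3e^\varepsilon\big)\frac{\gamma f_0(x)}K\|v\|_2^2,$$
which is negative for $v\ne0$ because $\varepsilon\le1/4$.

Homogeneity gives $D^2F(x)x=0$, so adding a constant to all coordinates of $v$ leaves the left side unchanged. The Hessian is therefore negative in every direction not parallel to $x$. In particular, $F$ is strictly concave on each slice $\{x>0:\|x\|_1=\text{const}\}$.

Multiplying $x_i$ by $\lambda\ge1$ multiplies $f_0$ by at least $\lambda^{\gamma/K}$. Hence $x_i\partial_iF_0\ge\gamma F_0/K$, and (5) and (7) give
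$$x_i\,\partial_iF(x)\ge\frac{\gamma f_0(x)}{2K}>0.\tag{8}$$

**The score.** For a forecast $p$ put $x=p+\kappa\mathbf 1$. With $C=e^{\varepsilon+\gamma\Lambda}$, define
$$S(p,i)=C\Big(\partial_iF(x)+\kappa\sum_j\partial_jF(x)\Big).$$
This is positive by (8). By Euler's identity and strict concavity,
$$S(p;\pi)=C\big(F(x)+\langle\pi-p,\nabla F(x)\rangle\big)\ge C\,F(\pi+\kappa\mathbf 1)=S(\pi;\pi),$$
with equality only if $p=\pi$. So $S$ is strictly proper, with entropy $G(p)=CF(x)$.

**Alignment.** We have $H(p)\le H(x)\le H(p)+\varepsilon\le(1+\varepsilon)H(p)$. Also
$$e^{-\Lambda}H(x)\le\kappa\le\Gamma(x)\le\|x\|_1\le H(x),$$
so $e^{-\gamma\Lambda}H(x)\le f_0(x)\le H(x)$. Combining this with (5) and $F_0\le F\le(1+3\eta)F_0$ yields
$$H(p)\le G(p)\le e^{3\varepsilon+3\eta+\gamma\Lambda}H(p).$$

**Tractability.** By (6), the variable $f(x\circ W)Z_i/\sigma$ is an unbiased estimator of $x_i\partial_iF(x)$. By (5), its $L^2$ norm is $O(f_0(x)/\sigma)$. By (8), the ratio of this norm to its mean is $O(K/(\gamma\sigma))=O(1/\eta)$. A median of means over $O(\eta^{-2}\zeta^{-2}\log K)$ planner calls therefore estimates all partial derivatives within a factor $1+\zeta$. Since they are positive, this also estimates $S(p,i)$.

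Polynomially many bits of precision suffice. The estimator is smooth except where a coordinate of $(x\circ W)/(x_1W_1)$ crosses a rounding threshold. The first coordinate is exactly $1$. The logarithm of each other coordinate is Gaussian with variance $2\sigma^2$, and the thresholds are $\Omega(\eta)$ apart on that scale. A coordinate thus falls within $2^{-b}$ of a threshold with probability $O(2^{-b}(1/\eta+1/\sigma))$. ∎

## E Proof of Theorem 3.4

Consider Boolean formulas with $n$-bit encodings, in the variables $w_1,\dots,w_n$. The next lemma is a standard minimax argument (see Lipton and Young, 1994).

**Lemma E.1.** Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $s=s(n)$ be a polynomial. For infinitely many $n$ there are distributions $\mathcal Y$ on satisfiable formulas and $\mathcal N$ on unsatisfiable formulas that no circuit of size $s$ distinguishes with advantage greater than $1/s$.

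*Proof.* Otherwise, for all large $n$, the minimax theorem gives a distribution over circuits of size $s+1$ whose acceptance probability on every satisfiable formula exceeds that on every unsatisfiable formula by at least $1/s$. By Hoeffding's inequality, some list of $O(ns^2)$ circuits approximates all of these probabilities within $1/(3s)$. Thresholding their average decides satisfiability. ∎

*Proof of Theorem 3.4.* Use $T=n^{\lceil5/\delta\rceil}$ blocks and no header, so that $K=Tq^4$ and $T\ge K^{1-\delta}$ for large $n$. For an admissible list $I$ of formulas, take price $c_I$ and $L=K\alpha^T$, and put $R=(K+1)\alpha^T$. Lemma B.2 supplies an $\alpha$-planner, and the code of both price and planner can be produced efficiently from $I$.

Suppose the evaluator exists. Let $G_I$ be the entropy of its score, and let $\Phi_I=\ln G_I/(2\ln R)$. This function is concave with values in $[0,1]$. Some polynomial-size randomized circuit accepts $(I,p)$ with probability within $K^{-3}$ of $\Phi_I(p)$ whenever $I$ is admissible and the entries of $p$ are multiples of $1/K$. Apply Lemma E.1 with $s$ exceeding both $K^3$ and the size of this circuit.

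Define a distribution $\nu_j$ on pairs $(I,p)$, with all formulas drawn independently.

- For $t\le j$, draw $\psi_t\sim\mathcal N$ and $\varphi_t\sim\mathcal Y$. Use the plane state for the first solution of $\varphi_t$.
- For $t>j$, draw $\psi_t\sim\mathcal Y$ and $\varphi_t\sim\mathcal N$. Use the line state for the first solution of $\psi_t$.

We pass from $\nu_{j-1}$ to $\nu_j$ in three steps, each of which keeps $I$ admissible.

1. Change the law of $\varphi_j$ from $\mathcal N$ to $\mathcal Y$. This formula is independent of the forecast and of the other formulas. Fixing those and the circuit's coins, Lemma E.1 shows that $\mathbb E\Phi_I(p)$ changes by at most $3K^{-3}$.
2. Replace the line state in block $j$ by the plane state for the first solution of $\varphi_j$. By Lemma B.3(1) and concavity, $\mathbb E\Phi_I(p)$ does not decrease.
3. Change the law of $\psi_j$ from $\mathcal Y$ to $\mathcal N$. The forecast no longer depends on $\psi_j$, so the change is again at most $3K^{-3}$.

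As in Section C.3, Lemma B.3 gives $H=\alpha^T$ under $\nu_0$ and $H=1$ under $\nu_T$. Therefore
$$T\ln\alpha\le\mathbb E_{\nu_0}\ln G_I\le\mathbb E_{\nu_T}\ln G_I+12\,TK^{-3}\ln R\le\ln\beta+O(1/K).$$
For infinitely many $K$ this gives $\beta\ge(1-o(1))\alpha^T$, contradicting $\beta\le\frac12\alpha^{K^{1-\delta}}$. ∎
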